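# Optimal Causal Rate-Constrained Sampling of the Wiener Process with a Fixed Decoding Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder watches a scalar Wiener process and sends binary codewords at times of its choice, spending on average at most $R$ bits per second. The channel is noiseless and instantaneous, so the decoder also learns the sending times. The decoder must estimate the value at time $t$ by time $t+L$. For $L=0$, Guo and Kostina showed that the least long-term mean-square error is $\frac1{6R}$. We determine the least error for every lag $L$ in terms of a single optimal stopping problem. It is zero if and only if $L\ge 1/R$. Below that threshold it equals $\kappa(RL)(1-RL)^2/R$, where $\kappa$ is nonincreasing, starts at $1/6$, and tends to $2/(\pi^2+8G)\approx0.1163$ at the threshold. Here $G$ is Catalan's constant. The converse covers all causal triggering rules, even with $R$ packets of unlimited size per second. We also find the cost of a finite clock. For fixed $R,L>0$, restricting the sending times to multiples of $h$ raises the least error by $(2+o(1))\min\{RL,1\}^2/(\pi^2R\ln\frac1{Rh})$ as $h\to0$.

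**Index Terms.** Causal lossy source coding, event-triggered sampling, fixed-lag smoothing, timing information.

## I. Introduction

### A. System Model

Let $W$ be a standard scalar Wiener process with $W_0=0$. At stopping times $\tau_1\le\dots\le\tau_N$, called time stamps, an encoder emits binary codewords $U_i$ of lengths $\ell_i\ge1$. Each codeword arrives at once and without error, so the decoder learns the pair $(\tau_i,U_i)$. Over a long horizon $T$, the rate and the mean-square error (MSE) must satisfy

$$\frac1T\,\mathbb E\sum_{i=1}^N\ell_i\le R,\tag{1}$$

$$\frac1T\,\mathbb E\int_0^T(W_t-\hat W_t)^2dt\le d.\tag{2}$$

This is the model of Guo and Kostina [1] with one change: $\hat W_t$ may use everything received by time $t+L$. We ask how much the lag $L$ can reduce the MSE.

### B. Literature Review

At zero lag, Åström and Bernhardsson [3] found that threshold sampling beats uniform sampling by a factor of three. Guo and Kostina [1] showed that the optimal MSE under (1) is $\frac1{6R}$. It is attained by their sign-of-innovation (SOI) code, which sends one bit whenever the process has moved by $R^{-1/2}$.

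A difficulty in such converses is that silence can inform the decoder. At zero lag this was handled by majorization, in discrete time by Lipsa and Martins [4] and in continuous time, under regularity assumptions on the sampler, in [2]. Work on channel delays, such as [5] and [6], also requires estimates in real time.

At unlimited lag and without timing information, Berger [7] obtained the MSE $2/(\pi^2R')$ at $R'$ nats per second. Kipnis, Goldsmith and Eldar [8] added a uniform sampling constraint. Decoder delay with timing information is introduced in [1, Sec. V-B], where a decoder that waits for one more codeword is attached to the zero-lag encoders. We know of no earlier converse for a positive lag in this model.

Several of our tools are borrowed.

- Sending data through event times is an old idea [9], [10].
- Optimal stopping with a view of the future has been studied for other payoffs in [11], [12].
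- Our treatment of silence combines two-point rearrangement, used for Brownian motion in [13], with the standard monotone compression of the discrete cube.
- Our calculation of the constant follows the Wiener–Hopf approach to additive functionals [14], [15].
- The finite-clock analysis uses reverse water-filling [7] and the tilted information of rate-distortion theory [16].

### C. Contribution

We characterize the optimal MSE at every lag. Perfect time stamps can carry unlimited data, so it is unsurprising that a long lag allows an arbitrarily small error. The main work is the converse for shorter lags. There the encoder sees $L$ seconds beyond the instant being estimated, and its decisions can depend on a whole segment of the path. We prove that the decoder still gains nothing by moving its estimate during silence.

This reduces the coding problem to a stopping problem with look-ahead. We solve its full look-ahead limit exactly. The result is an explicit lower bound on the MSE, whose ratio to the optimum tends to one as $L\uparrow1/R$. For intermediate lags our exact formula is variational, and our explicit bounds differ by a factor below $1.44$.

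We then find the leading term of the loss due to a finite clock, including its constant. The loss decays only logarithmically in the clock period.

### D. Paper Organization

Section II gives the definitions, Section III the results, and Section IV their proofs. Section V compares them with the delay results of [1]. Auxiliary statements are proved in the Appendix.

### E. Notations

We work on the canonical path space with its natural filtration $(\mathcal F_t)$. We write $x^+=\max\{x,0\}$ and

$$G=\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2},\qquad \kappa_*=\frac2{\pi^2+8G}.$$

The letter $C$ denotes constants that may change from line to line.

## II. Distortion-Rate Functions

### A. Encoding and Decoding Policies

**Definition 1.** An $(R,d,T)$ code with lag $L\ge0$ and clock period $h\ge0$ has three parts, which together satisfy (1) and (2).

1. Stopping times $0=\tau_0\le\tau_1\le\cdots$ take values in $[0,T+L]\cup\{\infty\}$. The number of finite $\tau_i$ with $i\ge1$ is $N$. If $h>0$, these are multiples of $h$.
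2. Each codeword $U_i$ is a nonempty, $\mathcal F_{\tau_i}$-measurable binary string.
3. The estimate $\hat W_t$ is a Borel function of $t$ and of the list of pairs $(\tau_i,U_i)$ with $\tau_i\le t+L$.

We assume no symmetry, renewal structure or densities for the time stamps.

### B. Operational Distortion-Rate Function

**Definition 2.** Let $D_h(R,L)$ be the limit superior, as $T\to\infty$, of the infimum of the $d$ for which such a code exists. For a perfect clock, write $D(R,L)=D_0(R,L)$.

### C. Stopping with Look-Ahead

**Definition 3.** Let $\mathcal S_L$ be the set of bounded random times $\sigma\ge0$ for which $\sigma+L$ is a stopping time. Put

$$A_t=\int_0^t(1-W_u^2)\,du,\qquad A^*=\sup_{t\ge0}A_t,\qquad v(L)=\sup_{\sigma\in\mathcal S_L}\mathbb EA_\sigma.\tag{3}$$

For $s\ge0$, put

$$\Phi_L(s)=\inf\Big\{\sum_jp_j\,\mathbb E\int_0^{\sigma_j}W_t^2dt:\ \sum_jp_j\,\mathbb E\sigma_j=s\Big\},\tag{4}$$

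where $(p_j)$ is a finite probability vector and $\sigma_j\in\mathcal S_L$.

**Proposition 1.** The function $v$ is nondecreasing, $v(0)=3/2$, and

$$\mathbb EA^*-11e^{-L/8}\le v(L)\le\mathbb EA^*<\infty.\tag{5}$$

The function $\Phi_L$ is convex, nondecreasing and superadditive, and

$$\Phi_L(s)=\sup_{\lambda>0}\{\lambda s-\lambda^2v(L/\lambda)\}.\tag{6}$$

*Proof.* Appendix A.

We will also use the standard identities

$$\mathbb E\tau=\mathbb EW_\tau^2,\qquad \mathbb E\int_0^\tau W_t^2dt=\tfrac16\mathbb EW_\tau^4,\tag{7}$$

valid for bounded stopping times and for exit times of bounded intervals.

## III. Main Results

The first theorem reduces the design of the whole code to the choice of one random time.

**Theorem 1.** For all $R>0$ and $L\ge0$,

$$D(R,L)=R\,\Phi_L\big((1/R-L)^+\big)=\sup_{\lambda>0}\{\lambda(1-RL)-R\lambda^2v(L/\lambda)\}.\tag{8}$$

The lower bound remains valid if each $U_i$ may contain the entire path up to $\tau_i$ and (1) is replaced by $\mathbb EN\le RT$.

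*Proof.* Sections IV-A and IV-D.

The second theorem makes this tradeoff explicit.

**Theorem 2.** If $RL\ge1$, then $D(R,L)=0$. If $RL<1$, then

$$D(R,L)=\kappa(RL)\,\frac{(1-RL)^2}{R},\tag{9}$$

where $\kappa$ is nonincreasing on $[0,1)$, $\kappa(0)=1/6$, and

$$\kappa_*\le\kappa(r)\le\kappa_*+5\exp\Big(-\frac{3r}{16(1-r)}\Big).\tag{10}$$

In particular, $\kappa(r)\to2/(\pi^2+8G)$ as $r\uparrow1$. For fixed $R$ and $L\downarrow0$,

$$\frac1{6R}-L-\frac32RL^2\le D(R,L)\le\frac1{6R}-L+o(L).\tag{11}$$

*Proof.* Section IV-B.

A deterministic $\sigma=s$ costs $s^2/2$ in (4). The advantage of event triggering over that choice is $1/(2\kappa)$. It rises from the factor $3$ of [3] to $(\pi^2+8G)/4\approx4.30$.

The third theorem drops the idealization of a perfect clock.

**Theorem 3.** Fix $R>0$ and $L>0$. As $h\downarrow0$,

$$D_h(R,L)=D(R,L)+(1+o(1))\,\frac{2\min\{RL,1\}^2}{\pi^2R\ln\frac1{Rh}}.\tag{12}$$

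*Proof.* Sections IV-C and IV-D.

The two terms come from different parts of the time axis. In our codes, each codeword describes the preceding window of length $\min\{L,1/R\}$. The windows cover a fraction $w=\min\{RL,1\}$ of the time, and the time stamps supply about $R\ln\frac1{Rh}$ nats per second to describe them. Berger's formula then gives the second term. Elsewhere the decoder holds its last value, which gives the first. By (12), no fixed lag beyond $1/R$ improves the leading term.

## IV. Proofs of the Main Results

### A. Converse in Theorem 1

During silence, the decoder follows a curve that was fixed when the last codeword arrived. The next lemma applies to every such curve.

**Lemma 1.** For every $\lambda>0$, $\sigma\in\mathcal S_L$ and Borel function $m:[0,\infty)\to\mathbb R$,

$$\mathbb E\int_0^\sigma(W_t-m(t))^2dt\ge\lambda\,\mathbb E\sigma-\lambda^2v(L/\lambda).\tag{13}$$

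*Proof.* Appendix B.

Take a code with $\mathbb EN\le RT$, which (1) implies. Call $t\in[0,T)$ *blind* if no time stamp lies in $(t,t+L]$, and let $\mathcal B$ be the set of blind times. Its complement in $[0,T)$ is the union of the $N$ intervals $[\tau_i-L,\tau_i)\cap[0,T)$. Hence

$$\mathbb E|\mathcal B|\ge T(1-RL)^+.\tag{14}$$

The set $\mathcal B$ is the disjoint union of the intervals $[\tau_i,\tau_i+\sigma_i)$, $0\le i\le N$, where

$$\sigma_i+L=\max\big\{L,\ \min\{\tau_{i+1},T+L\}-\tau_i\big\}.$$

On $\{\tau_i<\infty\}$, condition on the path up to $\tau_i$. Then $W_{\tau_i+\cdot}-W_{\tau_i}$ is a Wiener process, and $\sigma_i$ belongs to its class $\mathcal S_L$. For $t<\sigma_i$, the estimate $\hat W_{\tau_i+t}$ uses exactly the first $i$ codewords. Thus $\hat W_{\tau_i+t}-W_{\tau_i}$ agrees there with a function $m(t)$ fixed by the conditioning.

Apply Lemma 1 and sum over $i$:

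$$\mathbb E\int_{\mathcal B}(W_t-\hat W_t)^2dt\ge\lambda\,\mathbb E|\mathcal B|-(RT+1)\lambda^2v(L/\lambda).$$

Now take any sequence of codes with $T\to\infty$ and bounded MSE. Pass to a subsequence on which $\mathbb E|\mathcal B|/T\to u$ and the contributions of $\mathcal B$ and its complement to the MSE converge, to $d_b$ and $d_c$ respectively. Taking the limit and then optimizing $\lambda$ with (6) gives

$$d_b\ge R\,\Phi_L(u/R).\tag{15}$$

Since $\Phi_L$ is nondecreasing, (14) and (15) prove the lower bound in (8). The size of the codewords played no role. The second equality in (8) follows from (5) and (6). ∎

### B. Proof of Theorem 2

**Lemma 2.** If $E_0,E_1,\dots$ are independent exponential variables of mean one, then

$$A^*\ \overset{d}{=}\ \sum_{k\ge0}\frac{2E_k}{(4k+1)^2}.$$

*Proof.* Appendix C.

The series $\sum_k(4k+1)^{-2}$ and $\sum_k(4k+3)^{-2}$ have sum $\pi^2/8$ and difference $G$. So $\mathbb EA^*=\pi^2/8+G=1/(4\kappa_*)$, and (5) and (6) yield

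$$\Phi_L(s)\ge\kappa_*s^2.\tag{16}$$

For $RL\ge1$, (8) gives $D(R,L)=0$. For $r=RL<1$, substitute $\lambda=\mu(1-r)/R$ in (8). This gives (9) with

$$\kappa(r)=\sup_{\mu>0}\Big\{\mu-\mu^2v\Big(\frac r{\mu(1-r)}\Big)\Big\}.$$

Proposition 1 shows that $\kappa$ is nonincreasing, that $\kappa(0)=1/6$ and that $\kappa\ge\kappa_*$. Since $v\ge3/2$, only $\mu\le2/3$ matters. For those $\mu$, (5) bounds the expression in braces by $\kappa_*+\frac{44}9e^{-3r/(16(1-r))}$. This proves (10).

For the lower bound in (11), let $\sigma\in\mathcal S_L$ and $\tau=\sigma+L$. Let $a=\mathbb E\tau$, and let $b$ be the standard deviation of $W_\tau^2$. The continuous martingale $Y_t=\mathbb E[W_\tau^2\mid\mathcal F_t]$ dominates $W_t^2$ for $t\le\tau$. If $\bar Y$ is its running maximum, then $(\bar Y-Y)^2-\langle Y\rangle$ is a local martingale. Therefore $\mathbb E(\bar Y_\tau-Y_\tau)^2\le b^2$, and $\mathbb E\bar Y_\tau\le a+b$. By (7),

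$$\mathbb E\int_0^\sigma W_t^2dt\ge\frac{a^2+b^2}6-L(a+b)\ge\frac{a^2}6-La-\frac32L^2.$$

The right side is convex in $a=\mathbb E\sigma+L$, so the bound passes to the mixtures in (4). Now put $a=1/R$.

For the upper bound, let $\tau$ be the exit time of $(-R^{-1/2},R^{-1/2})$ and let $\sigma=(\tau-L)^+$. Then $\mathbb E\sigma\ge1/R-L$. By (7) and bounded convergence,

$$\mathbb E\int_0^\sigma W_t^2dt=\frac1{6R^2}-\frac LR+o(L).$$

Each truncation $\min\{\sigma,n\}$ lies in $\mathcal S_L$. Since $\Phi_L$ is nondecreasing and continuous on $(0,\infty)$, the display bounds $\Phi_L(1/R-L)$ from above. ∎

### C. Converse in Theorem 3

Write $\Lambda=\ln\frac1{Rh}$ and $w=\min\{RL,1\}$. We bound $d_c$ from below. The encoder chooses the non-blind set after seeing the source, so the bound must hold for source-dependent sets.

On an interval $I=[a,a+\delta)$, define the cosine coefficients

$$X_k=\sqrt{\frac2\delta}\int_IW_t\cos\frac{k\pi(t-a)}\delta\,dt,\qquad k\ge1.\tag{17}$$

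Integration by parts shows that they depend only on the increments of $W$ in $I$. It also shows that they are independent centered Gaussians with variances $\mu_k=\delta^2/(\pi k)^2$.

For an integer $K\ge1$, put $\theta=1/(2\mu_K)$ and

$$J_I=\sum_{k\le K}\Big(\ln\frac Kk+\frac{X_k^2}{2\mu_k}\Big)+\theta\sum_{k>K}X_k^2.$$

For every deterministic function $y$,

$$\mathbb E\exp\Big(J_I-\theta\int_I(W_t-y(t))^2dt\Big)\le1.\tag{18}$$

To see this, assume $y\in L^2(I)$, with cosine coefficients $y_k$, and bound the integral below by $\sum_k(X_k-y_k)^2$. Each coordinate $k\le K$ contributes a factor $1$. Each $k>K$ contributes $\exp(\theta y_k^2(2\theta\mu_k-1))\le1$. Fatou's lemma handles the infinite product.

Stirling's formula gives $\mathbb EJ_I=2K-O(1+\ln K)$. Also $\operatorname{Var}J_I=\frac K2+\frac{K^4}2\sum_{k>K}k^{-4}\le K$. Hence every $\{0,1\}$-valued random variable $Z$ satisfies

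$$\mathbb E[ZJ_I]\ge2K\,\mathbb EZ-C\sqrt K.\tag{19}$$

Let $\mathsf M=(\tau_i,U_i)_{i\le N}$ be the full transcript, which takes countably many values. For $p=Rh\le1/2$, the weights

$$Q(\mathsf M)=2^{-N-1}\prod_{i=1}^Np(1-p)^{(\tau_i-\tau_{i-1})/h}4^{-\ell_i}$$

sum to at most one. By (1) and $-\ln(1-p)\le2p$,

$$\mathbb E[-\ln Q(\mathsf M)]\le RT(\Lambda+5)+2RL+\ln2.\tag{20}$$

Consider the blocks $I=[j\delta,(j+1)\delta)$ contained in $[0,T)$. Let $Z_I$ indicate that $I$ has no blind time, and set

$$\Gamma=\sum_IZ_I\Big(J_I-\theta\int_I(W_t-\hat W_t)^2dt\Big).$$

Both $Z_I$ and $\hat W$ are functions of the transcript, so $\Gamma=\Gamma(W,\mathsf M)$. For a fixed transcript $\mathsf m$, the bounds used in (18) involve independent coefficients on different blocks. Thus $\mathbb Ee^{\Gamma(W,\mathsf m)}\le1$, and

$$\mathbb E\big[Q(\mathsf M)e^{\Gamma}\big]\le\sum_{\mathsf m}Q(\mathsf m)\,\mathbb Ee^{\Gamma(W,\mathsf m)}\le1.$$

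Jensen's inequality gives $\mathbb E\Gamma\le\mathbb E[-\ln Q(\mathsf M)]$.

The non-blind set has at most $N$ components, so $\delta\sum_IZ_I\ge T-|\mathcal B|-2\delta N$. Combine this with (19) and (20), and let $T\to\infty$ along the subsequence of Section IV-A:

$$\theta d_c\ge\frac{2K}\delta(1-u-2\delta R)-\frac{C\sqrt K}\delta-R(\Lambda+5).$$

Choose $K=\lceil\sqrt\Lambda\rceil$ and $\delta=wK/(R\Lambda)$, so that $\theta=\pi^2R^2\Lambda^2/(2w^2)$. By (14), $u=1-w+x$ with $x\ge0$. Uniformly over codes,

$$d_c\ge\frac2{\pi^2R\Lambda}\big(w^2-2wx-O(\Lambda^{-1/4})\big).$$

On the other hand, (15), superadditivity and (16) give $d_b\ge D(R,L)+\kappa_*x^2/R$. Add the two bounds. Since

$$\kappa_*x^2-\frac{4wx}{\pi^2\Lambda}\ge-C\Lambda^{-2},$$

the lower bound in (12) follows. ∎

### D. Achievability in Theorems 1 and 3

For $L=0$, the SOI code [1] attains $\frac1{6R}=R\Phi_0(1/R)$. For $L>1/R$ we can use a code with lag $1/R$. So let $0<L\le1/R$ and $s=1/R-L$. Since $D\le D_h$, both theorems follow once we show

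$$D_h(R,L)\le R\,\Phi_L(s)+(1+o(1))\frac{2RL^2}{\pi^2\Lambda}.\tag{21}$$

A window that ends at a stopping time need not have the Wiener law. We therefore need a quantizer that fails very rarely.

**Lemma 3.** Fix $L>0$ and $\varepsilon\in(0,1)$. Let $X\in\ell^2$ be the sequence (17) for an interval of length $L$. For each $K$ there is a set $\mathcal C\subset\ell^2$ with $|\mathcal C|\le e^{(1+2\varepsilon)K}+2$ such that

$$\Delta=\Big(\min_{y\in\mathcal C}\|X-y\|^2-d_K\Big)^+,\qquad d_K=\frac{2(1+\varepsilon)L^2}{\pi^2K},$$

satisfies $\mathbb E\Delta^3=O(K^{-q})$ for every fixed $q$.

*Proof.* Appendix D.

**Parameters.** Take $K=\lfloor\Lambda/(1+3\varepsilon)\rfloor$. Group the clock ticks into frames of $M=\lceil\Lambda^{-2}/h\rceil$ ticks. The frame length is $\eta=Mh\sim\Lambda^{-2}$, and we assume $\eta<\min\{L,1\}$.

By rational approximation in (4), there is a finite list of rules $\sigma\in\mathcal S_L$ with

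$$|\bar{\mathbb E}\sigma-s|\le\eta,\qquad\bar{\mathbb E}\int_0^\sigma W_t^2dt\le\Phi_L(s)+\eta,\tag{22}$$

where $\bar{\mathbb E}$ includes a uniform average over the list. We use these rules in cyclic order. The constants below depend on $R,L,\varepsilon$, but not on the list.

**Encoder.** Let $t_0=0$. In the cycle starting at $t_i$, apply the current rule to $B=W_{t_i+\cdot}-W_{t_i}$ and put

$$\rho=\eta\lceil(\sigma+L)/\eta\rceil+3\eta,\qquad t_{i+1}=t_i+\rho.$$

Then $\rho$ is a bounded stopping time of $B$, and

$$1/R+2\eta\le\bar{\mathbb E}\rho\le1/R+5\eta.\tag{23}$$

With $B^*=\max_{t\le\rho}|B_t|$, Doob's inequality gives $\bar{\mathbb E}(B^*)^2\le4\bar{\mathbb E}\rho\le C$.

Write $[x]$ for a nearest multiple of $\eta$, and $\bar W$ for the mean of $W$ over the window $[t_{i+1}-L,t_{i+1})$. At time $t_{i+1}$ the encoder finds the point of $\mathcal C$ nearest to the window's cosine coefficients. It also computes the integer pair

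$$\eta^{-1}\big([W_{t_{i+1}}]-[W_{t_i}],\ [\bar W]-[W_{t_i}]\big).$$

Enumerating $\mathbb Z^2$ by increasing maximum norm, it represents the point and the pair by one integer $z$ with

$$0\le z<|\mathcal C|\,(2B^*/\eta+3)^2.$$

At time $\tau_{i+1}=t_{i+1}+h\,(z\bmod M)$, it sends $\lfloor z/M\rfloor$ ones followed by a zero.

The ratio $|\mathcal C|/(M\eta^2)$ is exponentially small in $\Lambda$. For small $h$, the mean codeword length is therefore at most $1+R\eta$.

**Decoder.** Rounding $\tau_{i+1}$ down to a frame boundary gives $t_{i+1}$. The offset and the codeword give $z$. By induction the decoder knows each $[W_{t_i}]$ exactly, so rounding errors do not accumulate.

It outputs $[W_{t_i}]$ on $[t_i,t_{i+1}-L+\eta)$ and the quantized window on the rest of the cycle. This respects the lag, because by time $t+L$ it has decoded every cycle that ends by $t+L-\eta$.

**Distortion.** The holding interval has length at most $\min\{\sigma+5\eta,\rho\}$. For $j\eta\ge L$, let $\Delta_j$ be the variable of Lemma 3 for $B$ on the deterministic window $[j\eta-L,j\eta)$. The integrated error in a cycle is at most

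$$(1+\eta)\Big(\int_0^\sigma B_t^2dt+5\eta(B^*)^2\Big)+\eta\rho+L\eta^2+d_K+\Delta_{\rho/\eta}.\tag{24}$$

Here we used $(B_t+e)^2\le(1+\eta)B_t^2+\eta$ for $|e|\le\eta/2$.

The inequality $x\le c+x^3/c^2$, with $c=\eta^2j$, gives

$$\Delta_{\rho/\eta}\le\eta\rho+\eta^{-4}\sum_jj^{-2}\Delta_j^3.$$

By Lemma 3 with $q=10$, the right side has mean $O(\eta)$. So (24) has mean at most $\Phi_L(s)+d_K+O(\eta)$.

Our bounds on the length and the error of a cycle depend only on the increments in that cycle. They are i.i.d. over successive passes through the list, so the renewal-reward theorem applies. By (23), the long-term rate is at most $(1+R\eta)/(1/R+2\eta)<R$. The long-term MSE is at most $R\Phi_L(s)+Rd_K+O(\Lambda^{-2})$. Letting $h\to0$ and then $\varepsilon\to0$ proves (21). ∎

## V. Comparison with Earlier Results on Delays

### A. Delay at the Decoder

With $L=1/R$ and $\sigma=0$, our decoder never needs more than the next codeword. If the encoder is optimized, the one-sample look-ahead decoder of [1, Sec. V-B] therefore has infimum MSE zero.

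The assumption in [1] that time stamps have conditional densities changes neither this conclusion nor (8). One can postpone each transmission to a uniformly distributed point in the second half of its tick, generated from the increment of $W$ over the first half.

For the SOI encoder, the arXiv version of [1, Sec. V-B] reports the MSE $\frac1{12R}$ for the midpoint of consecutive samples. That estimate in fact has MSE $\frac1{4R}$. If $\tau$ is the exit time of $(-R^{-1/2},R^{-1/2})$, then $\mathbb E[W_\tau\mid\mathcal F_t]=W_t$ on $\{t<\tau\}$, and so

$$\mathbb E\int_0^\tau(W_t-W_\tau/2)^2dt=\tfrac14\mathbb E[\tau W_\tau^2]=\frac1{4R^2}.$$

By Theorem 2, the least lag at which $D(R,L)\le\frac1{12R}$ lies between $0.153/R$ and $0.293/R$.

### B. Delay at the Channel

In [1, Sec. V-C], a fixed channel delay $\delta$ gives the MSE $\frac1{6R}+\delta$. Such a delay acts as the negative lag $L=-\delta$. By (11), the two curves meet at $L=0$ with the same slope.

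## VI. Conclusion

With a perfect clock, a decoding lag $L<1/R$ reduces the optimal MSE from $\frac1{6R}$ to between $\kappa_*(1-RL)^2/R$ and $(1-RL)^2/(6R)$. Both constants are best possible. For $L\ge1/R$, only the resolution of the clock limits the accuracy, and Theorem 3 gives that limit to leading order. We have no closed form for $\kappa$ inside $(0,1)$.

## Appendix

### A. Proof of Proposition 1

The classes $\mathcal S_L$ increase with $L$, so $v$ is nondecreasing. By (7), bounded stopping times satisfy $\mathbb EA_\tau=\mathbb E[W_\tau^2-W_\tau^4/6]\le3/2$. Truncated exit times of $(-\sqrt3,\sqrt3)$ approach this value.

By Itô's formula, $\exp\big((t+A_t)/8-W_t^2/4\big)$ is a positive local martingale. The maximal inequality shows that $Z=\sup\{t+A_t:|W_t|\le1\}$ satisfies

$$\mathbb P[Z>z]\le e^{1/4-z/8}.$$

The process $A$ decreases while $|W|>1$, and $W$ is recurrent. Hence $A_t\to-\infty$, and $A^*$ is attained at a time $t^*$ with $|W_{t^*}|\le1$. Thus $A^*\le Z-t^*$, and

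$$A^*-\max_{t\le L}A_t\le(Z-L)^+.$$

The right side has mean at most $8e^{1/4-L/8}<11e^{-L/8}$. The first maximizer of $A$ on $[0,L]$ is $\mathcal F_L$-measurable, so it belongs to $\mathcal S_L$. This proves (5).

The function $\Phi_L$ is finite, nonnegative and convex, with $\Phi_L(0)=0$. It is therefore nondecreasing and superadditive. Brownian scaling gives

$$\sup_{s\ge0}\{\lambda s-\Phi_L(s)\}=\sup_{\sigma\in\mathcal S_L}\mathbb E\int_0^\sigma(\lambda-W_t^2)\,dt=\lambda^2v(L/\lambda).$$

This proves "$\ge$" in (6). If $\Phi_L(s)>0$, a supporting line at $s$ has positive slope and gives equality. If $\Phi_L(s)=0$, let $\lambda\to0$. ∎

### B. Proof of Lemma 1

By scaling, assume $\lambda=1$. We first treat discrete time.

Fix $\delta>0$ and integers $n\ge1$, $k\ge0$. Let $S_0=0,S_1,\dots$ be a random walk with $\mathcal N(0,\delta)$ steps. Assume it is adapted to a filtration $(\mathcal G_j)$, with $S_{j+1}-S_j$ independent of $\mathcal G_j$. Call $\nu\in\{0,\dots,n\}$ *admissible* if $\{\nu\le j\}\in\mathcal G_{j+k}$ for all $j$. For $m\in\mathbb R^n$, put

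$$V(m)=\max_{\nu\text{ admissible}}\mathbb E\sum_{j=1}^\nu\big(1-(S_j-m_j)^2\big).$$

This is a finite-horizon stopping problem for $\nu+k$. By backward induction, its value does not depend on the choice of $(\mathcal G_j)$. Also, $V$ is continuous and $V(-m)=V(m)$.

We claim that folding $m$ at a level $c>0$ cannot lower the value:

$$V(m)\le V(m^c),\qquad m_j^c=c-|c-m_j|.\tag{25}$$

**A representation of the walk.** Let $\varphi$ be the $\mathcal N(0,\delta)$ density. Starting from $Y_0=c$, generate a Markov chain $(Y_j,F_j)\in(0,\infty)\times\{0,1\}$ with transition densities

$$\varphi(y-Y_{j-1})-\varphi(y+Y_{j-1})\ \text{ for }F_j=0,\qquad2\varphi(y+Y_{j-1})\ \text{ for }F_j=1.$$

Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, independent of the chain. Put $s_0=1$. Let $s_j=s_{j-1}$ if $F_j=0$, and $s_j=\epsilon_j$ if $F_j=1$.

The sign is kept with density $\varphi(y-Y_{j-1})$ and reversed with density $\varphi(y+Y_{j-1})$. So $S_j=c-s_jY_j$ is a walk of the required kind for $\mathcal G_j=\sigma(Y_i,F_i,\epsilon_i:i\le j)$. Let $\mathcal Y$ be the $\sigma$-field of the whole chain.

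**Compression.** Given an admissible $\nu$ and an index $i$, let $\nu^\pm$ be its values with $\epsilon_i$ set to $\pm1$. Define

$$\nu'=\begin{cases}\max\{\nu^+,\nu^-\},&\epsilon_i=1,\\ \min\{\nu^+,\nu^-\},&\epsilon_i=-1.\end{cases}$$

If $i\le j+k$, the event $\{\nu'\le j\}$ lies in $\mathcal G_{j+k}$ by construction. If $i>j+k$, it equals $\{\nu\le j\}$. Hence $\nu'$ is admissible.

This operation sorts the two values of $I_j=1\{\nu\ge j\}$ along coordinate $i$. It preserves $\mathbb E[I_j\mid\mathcal Y]$, and it preserves $\mathbb E[\epsilon_{i'}I_j\mid\mathcal Y]$ for $i'\ne i$. It replaces $\mathbb E[\epsilon_iI_j\mid\mathcal Y]$ by at least its absolute value.

Apply it for $i=1,\dots,n+k$ in turn. Call the result $\nu^*$, with indicators $I_j^*$. Given $\mathcal Y$, each $s_j$ is either the constant $1$ or one specified $\epsilon_i$. Therefore

$$\mathbb E[I_j^*\mid\mathcal Y]=\mathbb E[I_j\mid\mathcal Y],\qquad\mathbb E[s_jI_j^*\mid\mathcal Y]\ge\big|\mathbb E[s_jI_j\mid\mathcal Y]\big|.$$

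With $b_j=c-m_j$, the reward at step $j$ is $1-b_j^2-Y_j^2+2b_js_jY_j$. Folding replaces $b_j$ by $|b_j|$. Thus $\nu^*$ earns at least as much against $m^c$ as $\nu$ earns against $m$, which proves (25).

If $\|m\|_\infty\le2c$, fold at $c$, change the sign, and fold at $c$ again. The result has norm at most $c$. Iteration and continuity give $V(m)\le V(0)$.

**Continuous time.** We may assume that the left side of (13) is finite. Then $m\in L^2(\mathbb P[\sigma>t]\,dt)$, and by approximation we may take $m$ bounded and continuous.

Let $\delta\to0$ with $L=k\delta$, taking $k=0$ if $L=0$. Use $S_j=W_{j\delta}$, $\mathcal G_j=\mathcal F_{j\delta}$ and $m_j=m(j\delta)$. Let $n=\lceil T_0/\delta\rceil$, where $T_0>0$ bounds $\sigma$. Then $\lceil\sigma/\delta\rceil$ is admissible, and $\delta\nu\in\mathcal S_L$ for every admissible $\nu$.

By path continuity and dominated convergence, the largest Riemann-sum error over endpoints in $[0,T_0+1]$ tends to zero in mean. Consequently

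$$\mathbb E\int_0^\sigma\big(1-(W_t-m(t))^2\big)dt\le\delta V(m)+o(1)\le\delta V(0)+o(1)\le v(L)+o(1).\qquad∎$$

### C. Proof of Lemma 2

We use the Wiener–Hopf factorization in the following form [17, Ch. VI]. Let $X$ be a Lévy process that has jumps of both signs, is not compound Poisson, and drifts to $-\infty$. Write $\mathbb Ee^{\theta X_u}=e^{-u\Psi(\theta)}$ for imaginary $\theta$. Then there are nonzero Laplace exponents $\phi_\pm$ of possibly killed subordinators, with $\phi_+(0)>0$, such that

$$\Psi(\theta)=\phi_+(-\theta)\phi_-(\theta)\quad(\Re\theta=0),\qquad\mathbb Ee^{\theta\sup X}=\frac{\phi_+(0)}{\phi_+(-\theta)}\quad(\Re\theta\le0).\tag{26}$$

Any such exponent $\phi$ is analytic on $\Re z>0$ and continuous on $\Re z\ge0$. Its Lévy–Khintchine formula and its concavity on $[0,\infty)$ give

$$\phi(1)\min\{1,\Re z\}\le|\phi(z)|\le C(1+|z|).\tag{27}$$

**Reduction to a Lévy process.** Let $\zeta$ be the first time that $|W|=1$. Let $l_t$ be half the sum of the local times of $W$ at $\pm1$. Evaluating $A-A_\zeta$ at the right-continuous inverse of $l$ gives a Lévy process $X$, independent of $A_\zeta$.

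Excursions of $|W|$ below and above $1$ give infinitely many positive and negative jumps in every interval. By Appendix A, $X$ drifts to $-\infty$. So (26) applies. Since $A$ is monotone during each excursion and on $[0,\zeta]$,

$$A^*=A_\zeta+\sup X.\tag{28}$$

**The exponent.** Consider the equation

$$y''(x)=2\theta(x^2-1)y(x).\tag{29}$$

Let $f_\theta$ be the even solution with $f_\theta(0)=1$. Picard iteration shows that $f_\theta(1)$ and $f_\theta'(1)$ are entire in $\theta$ and bounded by $Ce^{C\sqrt{|\theta|}}$. For $\Re\theta\le0$, optional stopping of $f_\theta(W_t)e^{\theta A_t}$ gives

$$f_\theta(1)\,\mathbb Ee^{\theta A_\zeta}=1.\tag{30}$$

For $\Re\theta\ge0$ and $x\ge1$, let $g_\theta(x)=\mathbb E_xe^{\theta A_\zeta}$, with $W$ started at $x$. By the Feynman–Kac formula, $g_\theta$ solves (29), with $g_\theta(1)=1$ and $|g_\theta|\le1$. Taylor's formula gives

$$g_\theta'(1)=g_\theta(2)-1-2\theta\int_1^2(2-x)(x^2-1)g_\theta(x)\,dx.$$

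So $g_\theta'(1)$ is analytic on $\Re\theta>0$, continuous on $\Re\theta\ge0$, and $O(1+|\theta|)$.

For imaginary $\theta$, let $y$ equal $f_\theta/f_\theta(1)$ on $[0,1]$ and $g_\theta$ on $[1,\infty)$. Put $\psi=y'(1-)-y'(1+)$. By the Itô–Tanaka formula, $y(|W_t|)e^{\theta A_t+\psi l_t}$ is a local martingale. It is bounded up to each inverse local time. Optional stopping gives $\Psi(\theta)=\psi$, that is,

$$f_\theta(1)\Psi(\theta)=\omega(\theta),\qquad\text{where }\ \omega(\theta)=f_\theta'(1)-f_\theta(1)g_\theta'(1).\tag{31}$$

**An entire function.** Define

$$H(\theta)=\begin{cases}f_\theta(1)\phi_+(-\theta)/\phi_+(0),&\Re\theta\le0,\\ \omega(\theta)/\big(\phi_+(0)\phi_-(\theta)\big),&\Re\theta\ge0,\ \theta\ne0.\end{cases}$$

The process $X$ is not confined to a lattice. Hence $\Psi$, and with it $\phi_-$, has no imaginary zero other than $0$. By (26) and (31), the two definitions agree on the imaginary axis. Morera's theorem makes $H$ analytic on $\mathbb C\setminus\{0\}$. By (26), (28) and (30),

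$$H(\theta)\,\mathbb Ee^{\theta A^*}=1\qquad(\Re\theta\le0).\tag{32}$$

From (27), $|H(\theta)|\le Ce^{C\sqrt{|\theta|}}(1+|\Re\theta|^{-1})$. Average the subharmonic function $|H|^{1/2}$ over the disc of radius $\min\{1,|\theta|/2\}$ about $\theta$. Since $|\Re z|^{-1/2}$ is locally integrable, this gives

$$|H(\theta)|\le Ce^{C\sqrt{|\theta|}}(1+|\theta|^{-1}).$$

The singularity at $0$ is thus at most a pole. It is removable, because $H\to1$ along the negative axis.

So $H$ is entire of order at most $1/2$, with $H(0)=1$. By Hadamard's theorem, $H(\theta)=\prod_k(1-\theta/\theta_k)$, where the zeros $\theta_k$ are counted with multiplicity.

**The zeros.** By (32), all zeros lie in $\Re\theta>0$, where they are those of $\omega$. Continue $g_\theta$ to $[0,\infty)$ as a solution of (29). The Wronskian of $f_\theta$ and $g_\theta$ is constant, so $\omega(\theta)=-g_\theta'(0)$.

Put $\gamma=\sqrt{2\theta}$. The substitution $z=\sqrt{2\gamma}\,x$ turns (29) into Weber's equation $y_{zz}=(z^2/4+a)y$ with $a=-\gamma/2$. On a ray with $|\arg z|<\pi/4$, its bounded solutions are the multiples of the parabolic cylinder function $U(a,z)$. This function is entire in both arguments, and

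$$U'(a,0)=-\frac{2^{1/4-a/2}\sqrt\pi}{\Gamma(1/4+a/2)}$$

[18, §§12.2, 12.9]. Thus $g_\theta(x)=U(a,\sqrt{2\gamma}x)/U(a,\sqrt{2\gamma})$, and the denominator is nonzero because $g_\theta(1)=1$.

It follows that $\omega(\theta)$ is $1/\Gamma((1-\gamma)/4)$ times a nonvanishing analytic function. Its zeros are simple and occur at $\gamma=4k+1$, $k\ge0$. Therefore

$$\mathbb Ee^{\theta A^*}=\prod_{k\ge0}\Big(1-\frac{2\theta}{(4k+1)^2}\Big)^{-1}\qquad(\Re\theta\le0),$$

which is the transform of the stated sum. ∎

### D. Proof of Lemma 3

This is Shannon's random coding argument. For $k\le K$, write $X_k=Y_k+Z_k$ with independent $Y_k\sim\mathcal N(0,\mu_k-\mu_K)$ and $Z_k\sim\mathcal N(0,\mu_K)$. For $k>K$, put $Y_k=0$ and $Z_k=X_k$. The information density of $(X,Y)$ is

$$\imath=\sum_{k\le K}\Big(\ln\frac Kk+\frac{X_k^2}{2\mu_k}-\frac{Z_k^2}{2\mu_K}\Big).$$

Direct calculation gives

$$\mathbb E\imath\le K,\quad\operatorname{Var}\imath=O(K),\quad\mathbb E\|Z\|^2\le\frac{2L^2}{\pi^2K},\quad\operatorname{Var}\|Z\|^2=O(K^{-3}).$$

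For $p\ge2$, the $L^p$ norm of a Gaussian polynomial of degree two is at most a constant $C_p$ times its $L^2$ norm [19, Ch. 5]. By Markov's inequality, the event

$$\mathcal E=\{\|X-Y\|^2\le d_K,\ \imath\le(1+\varepsilon)K\}$$

has probability $1-O(K^{-q})$ for every $q$.

Let $a(x)=\mathbb P[\mathcal E\mid X=x]$. By a change of measure, an independent copy of $Y$ lies within squared distance $d_K$ of $x$ with probability at least $e^{-(1+\varepsilon)K}a(x)$. Draw $n=\lceil e^{(1+2\varepsilon)K}\rceil$ independent copies. All of them miss with probability at most

$$\big(1-e^{-(1+\varepsilon)K}a(x)\big)^n\le1-a(x)+\exp(-e^{\varepsilon K}).$$

Averaging over $X$, some fixed codebook misses with probability $O(K^{-q})$ for every $q$. Add the zero vector to it. Then $\Delta\le\|X\|^2$, and $\Delta=0$ unless the codebook misses. Since $\mathbb E\|X\|^{12}<\infty$, the Cauchy–Schwarz inequality completes the proof. ∎
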